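\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\opt}{\mathrm{opt}}

\title{Model-Free Static Output Feedback Stabilization\\ with a Dimension-Free Number of Random Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient (PG) methods with a growing discount factor stabilize unknown linear systems when the state is measured. For static output feedback, which is NP-hard in general, the corresponding guarantee assumes that all approximately stationary gains have bounded cost. We replace this assumption on the landscape by an assumption on the sensors. Consider any discrete-time system with $m$ inputs that some state feedback stabilizes at exponential rate $\varrho$, with the overshoot, the gain and the input matrix bounded by $\kappa$. We prove that $\mathcal O(m\varrho^{-1}\log(2m\kappa/\varrho))$ Gaussian sensors suffice, with high probability, for a projected and discounted PG method to return a stabilizing static gain whose cost is close to the full-information optimum. Gaussian perturbations of arbitrary bounded sensors also suffice. The method excites the system through its input, reads only input-output costs, and uses polynomially many rollouts. For given $m$, $\kappa$ and $\varrho$, neither count depends on the state dimension. We also show that such sensors restore a form of gradient dominance, up to an exponentially small error, for gains of bounded norm and cost. Finally, when $\kappa$ exceeds a fixed power of $2m/\varrho$, the number of Gaussian sensors is optimal in the worst case up to a constant factor, among gains whose norm and cost are polynomial in $\kappa$.
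\end{abstract}

\section{Introduction}
Policy gradient (PG) methods solve the linear quadratic regulator problem without a model, because its cost is gradient dominated~\cite{fazel}. They need a stabilizing policy to start from. Discount methods supply one by optimizing a discounted cost while the discount factor rises to one~\cite{lamperski,perdomo,zhao}. These results assume that the controller sees the whole state.

The situation changes for static output feedback (SOF). The stabilizing gains may form a disconnected set and the cost may have spurious stationary points~\cite{fatkhullin}. Deciding whether a stabilizing gain exists is NP-hard~\cite{lofberg,ahmadi}; see also~\cite{liuz}. Zhang, Chi, Wang and Ye~\cite{source} extended the discount method to SOF. They proved that it stabilizes the system if the supremum $\overline J$ of the cost over all approximately stationary gains is finite. They verified this for a class of single-input systems with a symmetric state matrix, collocated sensing and one unstable mode, and outlined a block-diagonal extension. For general dynamics it remains unclear when a memoryless controller can be learned. Even the classical conditions for its generic existence, $m+p>n$~\cite{kimura} and $mp>n$~\cite{wang}, require the numbers $m$ and $p$ of inputs and outputs to grow with the state dimension $n$. We therefore ask: \textit{How many sensors does a PG method need in order to learn a stabilizing SOF gain for arbitrary stabilizable dynamics?}

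We answer this question for random sensors. Suppose that some unknown state feedback stabilizes the system at rate $\varrho$, and let $\kappa$ bound its overshoot, its gain and the input matrix. The contributions are the following.

$\bullet$ {\bf Dimension-Free Stabilization.} For every such system, $p=\mathcal O(m\varrho^{-1}\log\Gamma)$ Gaussian or Gaussian-perturbed sensors suffice for a discounted PG method to find a stabilizing, nearly optimal SOF gain with high probability, from $p\,\Gamma^{\mathcal O(1)}$ rollouts (Theorem~\ref{thm:main}). Here $\Gamma$ is proportional to $m\kappa/\varrho$ divided by the perturbation level, the accuracy and the failure probability. For symmetric state matrices, $\mathcal O(m\log^2\Gamma)$ sensors suffice. To our knowledge, even the existence of a stabilizing gain under these conditions is new. Unlike~\cite{source}, we excite the system by input impulses, use a cost that involves only inputs and outputs, and project the gain onto a ball. We make no claim about $\overline J$ for the cost of~\cite{source}.

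$\bullet$ {\bf Geometry of the Discounted Cost.} Under explicit norm bounds, the method succeeds on any plant, random or not, for which a static gain nearly matches the full-information optimum at each discount factor (Theorem~\ref{thm:track}). For random sensors we also prove a global inequality. It shows that a stationary gain is nearly optimal unless its norm or cost is exponentially large in $\varrho p/m$, up to polynomial factors (Theorem~\ref{thm:landscape}).

$\bullet$ {\bf A Matching Lower Bound.} If $\kappa\ge(48m/\varrho)^8$, some systems need $\Omega(m\varrho^{-1}\log\kappa)$ Gaussian sensors before any stabilizing gain of polynomial norm and cost exists (Theorem~\ref{thm:lower}). In this worst-case sense, PG needs only a constant factor more sensors than exhaustive search with a known model.

The closest earlier work falls into three groups.

$\bullet$ {\bf Learning under Partial Observation.} Global results are available for controllers with memory. They include PG over input-output histories~\cite{zhaoio}, the absence of spurious local minima in full-order LQG control~\cite{zhengtang}, and stabilization by identifying the unstable dynamics~\cite{zhangqu}. Our controller has no memory. Our excitation also has deficient rank. In that case cost descent need not preserve stability, even for state feedback, as shown in continuous time in~\cite{liuk}. We control the stability margin directly.

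$\bullet$ {\bf Control with Few Sensors.} Fitting an output gain to a state-feedback gain goes back to~\cite{kosut}. Sensors are selected from balanced modes in~\cite{manohar}, flow states are reconstructed from Gramian modes with tailored or random sensors in~\cite{herrmann}, and sensors that let SOF recover state-feedback performance are computed for shear flows in~\cite{yao}. These works use a model and do not bound the number of sensors needed for static stabilization. In~\cite{hadach} a new random set of coordinates is read at each step, whereas our sensors are drawn once.

$\bullet$ {\bf Techniques.} Our decoder is the least-squares reconstruction of~\cite{everson}, analyzed as in randomized sketching~\cite{sarlos}. The perturbation model is that of smoothed analysis~\cite{spielman}. The low numerical rank of Gramians of stable symmetric systems is due to~\cite{penzl}. Lemma~\ref{lem:star} is related to the frequency-domain quasi-convexity argument used for identification in~\cite{hardt}. Theorem~\ref{thm:landscape} follows the principle of~\cite{bhandari} that approximate closure under policy improvement controls stationary points.

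{\bf Notation.}
We write $\rho(\cdot)$, $\smin(\cdot)$, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral radius, the least singular value, the spectral norm and the Frobenius norm, and $e_i$ for the coordinate vectors. For matrix functions on the unit circle, $\langle X_1,X_2\rangle$ is the mean of $\operatorname{Re}\Tr(X_1^*X_2)$, $\|X\|_2^2=\langle X,X\rangle$, and $\|X\|_\infty$ is the supremum of $\|X\|$. The space $\mathcal H_2$ consists of power series with real, square-summable matrix coefficients. The part of a Fourier series with strictly positive powers is $[X]_+$. Constants hidden in $\mathcal O(\cdot)$ are absolute.

\section{Problem Formulation and Preliminaries}
\subsection{Problem Formulation}
We study the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$ and $y_t\in\R^p$. The first assumption is a quantitative form of stabilizability, similar to the strong stability of~\cite{cohen}. The second describes the sensors.

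\begin{assumption}\label{ass:stab}
There are $\kappa\ge1$, $\varrho\in(0,1]$ and $F\in\R^{m\times n}$ such that $\|B\|\le\kappa$, $\|F\|\le\kappa$, and $A_F=A-BF$ satisfies $\|A_F^t\|\le\kappa e^{-\varrho t}$ for all $t\ge0$.
\end{assumption}

\begin{assumption}\label{ass:sens}
$C=C_0+\sigma p^{-1/2}G$, where $C_0$ is deterministic with $\|C_0\|\le\kappa$, $\sigma\in(0,1]$, and $G$ has independent standard normal entries. The matrices $A,B,F$ are deterministic.
\end{assumption}

\begin{remark}
Every stabilizable pair satisfies Assumption~\ref{ass:stab}. Along a family of systems, $\kappa$ and $1/\varrho$ may of course grow with $n$; Section~\ref{sec:examples} gives a family where they do not. Gaussian sensors correspond to $C_0=0$ and $\sigma=1$. All guarantees concern the realized matrix $C$, not $C_0$.
\end{remark}

{\bf Objective:} Find $K\in\R^{m\times p}$ with $\rho(A-BKC)<1$ from the scalar costs of finitely many rollouts, without knowing $A$, $B$, $C$, $F$ or $n$.

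The following quantity takes the place of $n$ in our bounds.

\begin{definition}(Effective Dimension)
For $\theta>0$, let $d(\theta)$ be the least dimension of a nonzero subspace $\mathcal V\subseteq\R^n$ such that $\|\Pi^\perp A_F^tB\|\le\theta$ for all $t\ge0$, where $\Pi^\perp$ is the orthogonal projector onto $\mathcal V^\perp$.
\end{definition}

\begin{lemma}\label{lem:dim}
Under Assumption~\ref{ass:stab}:
\begin{enumerate}
\item[(a)] $d(\kappa^2e^{-\varrho L})\le mL$ for every integer $L\ge1$;
\item[(b)] if $A=A^\top$, then $d(\theta)=\mathcal O\big(m\log(2/\varrho)\log(2\kappa/(\varrho\theta))\big)$ for $\theta\in(0,1)$.
\end{enumerate}
\end{lemma}
The lemmas of this section are proved in Appendix~\ref{app:prelim}.

\subsection{Discounted Cost with Input Excitation}
We parametrize the discount factor as $\gamma=s^2$ with $s\in[0,1]$, and put $\mathcal S_s=\{K: s\rho(A-BKC)<1\}$. A rollout starts at $x_0=0$, applies $u_0=e_i$ for some $i\le m$, and then applies $u_t=-Ky_t$. For $K\in\mathcal S_s$ define
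\begin{equation}\label{eq:cost}
J_s(K)=\sum_{i=1}^m\sum_{t=0}^\infty s^{2t}\big(\|y^{(i)}_t\|^2+\|u^{(i)}_t\|^2\big),
\end{equation}
where $(i)$ indexes the rollout. Let $J_s^\opt$ be the infimum of the same sum when $u^{(i)}_1,u^{(i)}_2,\dots$ are arbitrary, subject to $s^t(x^{(i)}_t,u^{(i)}_t)$ being square summable. Thus $J_1^\opt$ is a lower bound on the cost of every stabilizing linear controller, including those that see the state. By definition $J_s^\opt$ is nondecreasing in $s$, and $J_0(K)=J_0^\opt=m$ for all $K$.

The analysis uses generating functions. For any $F$ with $\rho(A_F)<1$, let
\[
N(\lambda)=\lambda(I-\lambda A_F)^{-1}B,\quad Y=CN,\quad D=I-FN,\quad
Z=\begin{bmatrix}Y\\ D\end{bmatrix},\quad R=\begin{bmatrix}C\\-F\end{bmatrix}.
\]
The Taylor coefficients of $Z$ are $Z_0=[0\ \ I]^\top$ and $Z_{t+1}=RA_F^tB$. For a gain $K$, put
\[
\Theta_K=D+KY=[K\ \ I]Z,\qquad S_K=\Theta_K^{-1},\qquad T_K=ZS_K .
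\]
Once $s$ is fixed, we evaluate these functions at $\lambda=sz$ and take all norms and inner products on $|z|=1$. Primes denote derivatives in $\lambda$. They dominate the derivatives in $z$ in norm, since $s\le1$.

\begin{lemma}(Representation)\label{lem:rep}
Fix $s\in[0,1]$.
\begin{enumerate}
\item[(a)] $\det\Theta_K(\lambda)=\det(I-\lambda(A-BKC))/\det(I-\lambda A_F)$. Hence $K\in\mathcal S_s$ if and only if $\Theta_K(\lambda)$ is invertible for all $|\lambda|\le s$.
\item[(b)] For $K\in\mathcal S_s$, $J_s(K)=\|T_K\|_2^2$ and $\langle\nabla J_s(K),\Delta\rangle=-2\langle T_K,T_K\Delta YS_K\rangle$.
\item[(c)] $J_s^\opt=\inf\{\|ZX\|_2^2:X\in\mathcal H_2,\ X(0)=I\}$. Let $\mathcal Z$ be the closure of $\{ZX:X\in\mathcal H_2,\ X(0)=0_{m\times m}\}$, and let $E_K$ be the orthogonal projection of $T_K$ onto $\mathcal Z$. Then $T_K-E_K$ is the same for all $K\in\mathcal S_s$, and $J_s(K)-J_s^\opt=\|E_K\|_2^2$.
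\item[(d)] If $K\in\mathcal S_s$ and $\|\Theta_K'\|_\infty\le\ell$ with $\ell\ge1$, then $\|S_K\|_\infty\le4\pi\ell\|S_K\|_2^2$.
\end{enumerate}
\end{lemma}

The next definition says that static gains of moderate size lose little against full information.

\begin{definition}(Matched Plant)\label{def:matched}
Let $\Lambda\ge\max\{m,10^3\}$ be an integer and $\mathcal B=\{K:\|K\|_F\le\Lambda\}$. The plant is $\Lambda$-matched if, for some $F$ with $\rho(A_F)<1$,
\begin{enumerate}
\item[(i)] $\sum_{t\ge0}(t+1)\|Z_t\|_F\le\Lambda$;
\item[(ii)] for each $s\in[0,1]$ there is $K_s^\circ\in\mathcal B\cap\mathcal S_s$ with $\|S_{K_s^\circ}\|_\infty\le\Lambda$ and $J_s(K_s^\circ)-J_s^\opt\le\Lambda^{-11}$.
\end{enumerate}
\end{definition}

For $|\lambda|\le1$ and $\|K\|_F\le\Lambda+1$, condition (i) gives
\begin{equation}\label{eq:basic}
\|Z\|_F,\ \|Z'\|_F\le\Lambda,\qquad \|[K\ \ I]\|\le2\Lambda,\qquad \|\Theta_K\|,\ \|\Theta_K'\|\le2\Lambda^2 .
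\end{equation}

\begin{lemma}(Local Regularity)\label{lem:reg}
Assume (i), and let $K\in\mathcal B\cap\mathcal S_s$ satisfy $\|S_K\|_\infty\le2\Lambda$. If $\|\tilde K-K\|_F\le\Lambda^{-3}$ and $s\le\tilde s\le\min\{1,s+\Lambda^{-4}\}$, then $\tilde K\in\mathcal S_{\tilde s}$. At $(\tilde s,\tilde K)$ we have
\[
\|\nabla J\|_F\le54\Lambda^6,\qquad\|\nabla^2J\|\le\Lambda^9,\qquad|\partial_sJ|\le\Lambda^8,
\]
and the terms of~\eqref{eq:cost} with $t\ge\tau\ge1$ sum to at most $\Lambda^{11}/\tau^2$.
\end{lemma}

\section{Algorithm Design}
The method of~\cite{source} runs PG to a stationary point at each discount factor, and so it needs a bound at all such points. We use the discount factor to keep the iterates in a thin sublevel set of $J_s-J_s^\opt$, where the cost has useful geometry. Every gain lies in this set when $s=0$. This section is deterministic and does not use Assumptions~\ref{ass:stab} and~\ref{ass:sens}.

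\subsection{Gradient Estimation}
A \emph{reading} is the cost of one rollout summed over $t<\tau$. We set
\[
r=\Lambda^{-44}/\sqrt p,\qquad\tau=\lceil\Lambda^{46}\sqrt p\,\rceil,
\]
and allow each reading an arbitrary additive error of size at most $\Lambda^{-81}/p$.

\begin{algorithm}[h]
\caption{Finite-Difference Gradient Estimation}\label{alg:grad}
\begin{algorithmic}[1]
\Require $s$, gain $K$, radius $r$, horizon $\tau$.
\For{$i=1,\dots,m$ and $j=1,\dots,p$}
\State For each sign, add the readings of the $m$ rollouts with gain $K\pm re_ie_j^\top$ to obtain $\widehat J^\pm_{ij}$.
\EndFor
\State \Return the matrix $\widehat\nabla J_s(K)$ with entries $(\widehat J^+_{ij}-\widehat J^-_{ij})/(2r)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:grad}
Under the hypotheses of Lemma~\ref{lem:reg}, $\|\widehat\nabla J_s(K)-\nabla J_s(K)\|_F\le\Lambda^{-34}$.
\end{lemma}
\begin{proof}
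By Lemma~\ref{lem:reg}, $\widehat J_{ij}^\pm$ is within $m\Lambda^{-81}/p+\Lambda^{11}/\tau^2\le2\Lambda^{-80}/p$ of $J_s(K\pm re_ie_j^\top)$. Taylor's theorem bounds the error in each entry by $\Lambda^9r/2+2\Lambda^{-80}/(pr)\le\Lambda^{-35}/\sqrt p$. There are $mp\le\Lambda p$ entries.
\end{proof}

\subsection{Descent Properties of the PG Method}
The cost is a convex quadratic function of $S_K$, but $S_K$ is a nonlinear function of $K$. The next lemma shows that near the optimal cost this nonlinearity is too weak to hide a better gain.

\begin{lemma}(Approximate Star-Convexity)\label{lem:star}
Let the plant be $\Lambda$-matched. Suppose that $K\in\mathcal B\cap\mathcal S_s$ and $g=J_s(K)-J_s^\opt\le\Lambda^{-10}$. Then $\|S_K\|_\infty\le2\Lambda$ and
\[
\langle\nabla J_s(K),K-K_s^\circ\rangle\ge g-4\Lambda^{-11}.
\]
\end{lemma}
\begin{proof}
Drop the subscript $K$, and mark the quantities belonging to $K^\circ_s$ by $\circ$. Put $\xi=\Lambda^{-11}$ and $\Xi=\Theta^\circ S-I$. Then
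\begin{equation}\label{eq:Xi}
S=S^\circ(I+\Xi),\qquad T^\circ\Xi=T-T^\circ=E-E^\circ,\qquad\Xi=[K^\circ\ \ I](E-E^\circ).
\end{equation}
By Lemma~\ref{lem:rep}(c), $\|\Xi\|_2^2\le4\Lambda^2(\sqrt g+\sqrt\xi)^2\le16\Lambda^{-8}$.

We claim that $\|\Xi\|_\infty\le1/4$. The function $\Phi=(I+\Xi)^{-1}=\Theta S^\circ$ satisfies
\[
\|\Phi'\|\le\|\Theta'\|\|S^\circ\|+\|\Theta\|\|S^\circ\|^2\|(\Theta^\circ)'\|\le5\Lambda^6
\]
by~\eqref{eq:basic}. Suppose that $\|\Xi\|>1/4$ at some point of the circle. The Neumann series gives $\|\Phi-I\|>1/5$ there. Hence $\|\Phi-I\|\ge1/10$, and so $\|\Xi\|\ge1/11$, on an arc of half-length $1/(50\Lambda^6)$. Then $\|\Xi\|_2^2\ge1/(6050\pi\Lambda^6)>16\Lambda^{-8}$, which is a contradiction. The claim and~\eqref{eq:Xi} give $\|S\|_\infty\le2\Lambda$.

Next, $(K-K^\circ)YS=(\Theta-\Theta^\circ)S=-\Xi$. Since $\Xi(0)=0$, the function $T\Xi$ belongs to $\mathcal Z$. By~\eqref{eq:Xi} it equals $(E-E^\circ)(I+\Xi)$. Lemma~\ref{lem:rep}(b) now yields
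\[
\langle\nabla J_s(K),K-K^\circ\rangle=2\langle T,T\Xi\rangle=2\langle E,(E-E^\circ)(I+\Xi)\rangle
\ge\tfrac32g-\tfrac52\sqrt{g\xi}\ge g-4\xi .\qedhere
\]
\end{proof}

\subsection{Learning to Stabilize along the Discount Path}
Algorithm~\ref{alg:main} takes one projected PG step for each value of the discount factor.

\begin{algorithm}[h]
\caption{Learning an SOF Gain along the Discount Path}\label{alg:main}
\begin{algorithmic}[1]
\Require integer $\Lambda$.
\State Set $K_0=0$, $\eta=\Lambda^{-10}$, $\bar k=\Lambda^{42}$ and $s_k=k/\bar k$.
\For{$k=0,\dots,\bar k-1$}
\State Compute $\widehat\nabla J_{s_k}(K_k)$ by Algorithm~\ref{alg:grad}.
\State Let $K_{k+1}$ be the Euclidean projection of $K_k-\eta\widehat\nabla J_{s_k}(K_k)$ onto $\mathcal B$.
\EndFor
\State \Return $K_{\bar k}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:track}
If the plant is $\Lambda$-matched, then Algorithm~\ref{alg:main} returns a gain $K$ with
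\[
\rho(A-BKC)<1,\qquad\|K\|_F\le\Lambda,\qquad J_1(K)\le J_1^\opt+\Lambda^{-10}.
\]
\end{theorem}
\begin{proof}
Put $\xi=\Lambda^{-11}$, $a=\Lambda^{-23}$ and $g_k=J_{s_k}(K_k)-J_{s_k}^\opt$. We show by induction that $K_k\in\mathcal S_{s_k}$ and $g_k\le9\xi$. This is true for $k=0$.

Assume it for some $k<\bar k$, and write $s=s_k$, $K=K_k$ and $\widehat\nabla=\widehat\nabla J_s(K)$. Since $9\xi\le\Lambda^{-10}$, Lemma~\ref{lem:star} applies, and therefore so do Lemmas~\ref{lem:reg} and~\ref{lem:grad}. The gradient error is at most $\Lambda^{-34}=a\xi$, and
\[
\|K_{k+1}-K\|_F\le\eta(54\Lambda^6+1)\le\Lambda^{-3}.
\]
Thus $K_{k+1}\in\mathcal S_{s_{k+1}}$, and the bounds of Lemma~\ref{lem:reg} hold along the step. The gain $K_{k+1}$ minimizes
\[
\psi(\tilde K)=\langle\widehat\nabla,\tilde K-K\rangle+\|\tilde K-K\|_F^2/(2\eta)
\]
over $\mathcal B$. Comparing it with $K+a(K_s^\circ-K)\in\mathcal B$, and using $\Lambda^9\le1/\eta$, we obtain
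\begin{align*}
J_s(K_{k+1})-J_s(K)&\le\psi(K_{k+1})+a\xi\\
&\le-a\langle\nabla J_s(K),K-K_s^\circ\rangle+2a\Lambda\cdot a\xi+2a^2\Lambda^{12}+a\xi\\
&\le-ag_k+8a\xi .
\end{align*}
Passing from $s_k$ to $s_{k+1}$ raises the cost of $K_{k+1}$ by at most $\Lambda^8/\bar k=a\xi$ and does not lower $J^\opt_s$. Hence $g_{k+1}\le(1-a)g_k+9a\xi\le9\xi$. The case $k=\bar k$ is the theorem.
\end{proof}

{\bf Discussion.} Theorem~\ref{thm:track} asks for one good gain at each discount factor. The algorithm does not know these gains, and they need not depend continuously on $s$. No hypothesis is made on the other stationary points or on the connectedness of $\mathcal S_s$.

\section{Algorithm Analysis}
Section~\ref{sec:conv} proves the main result by showing that random sensors make every stabilizable system matched. Section~\ref{sec:land} describes the landscape away from the iterates. Section~\ref{sec:compl} counts rollouts and sensors. Throughout, $\epsilon\in(0,1]$ is an accuracy, $\delta\in(0,1)$ is a failure probability, and $\Gamma$ is an integer with
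\begin{equation}\label{eq:Gamma}
\Gamma\ge\frac{10^3m\kappa}{\varrho\,\sigma\epsilon\delta}.
\end{equation}

\subsection{Convergence Analysis}\label{sec:conv}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:stab} and~\ref{ass:sens} hold, and let
\begin{equation}\label{eq:p}
p\ge2d(\Gamma^{-400})+2 .
\end{equation}
With probability at least $1-\delta$ over the sensors, Algorithm~\ref{alg:main} with $\Lambda=\Gamma^{24}$ returns a gain $K$ such that
\[
\rho(A-BKC)<1,\qquad\|K\|_F\le\Gamma^{24},\qquad J_1(K)\le J_1^\opt+\epsilon .
\]
For every state dimension, condition~\eqref{eq:p} holds as soon as $p\ge10^3m\varrho^{-1}\log\Gamma$. If $A=A^\top$, it holds as soon as $p\ge c\,m\log^2\Gamma$, where $c$ is an absolute constant.
\end{theorem}

{\bf Information used by the algorithm.} Besides $m$ and $p$, the learner needs only $\Gamma$. The feedback $F$ and the subspace $\mathcal V$ occur only in the analysis.

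{\bf Why few sensors suffice.} Under any controller, the state reached from rest is $x_t=\sum_jA_F^jBv_{t-1-j}$ with $v=u+Fx$. Since $A_F^j$ decays, all such states lie close to one subspace $\mathcal V$, which does not depend on the controller or on the sensors. Random sensors are injective on $\mathcal V$. The error left by a linear decoder re-enters the feedback loop, so it must be measured in a way that does not involve $\|C\|$, which can be of order $\sqrt{n/p}$. We use the seminorm
\[
|X|_P=\|P^{1/2}X\|_F,\qquad P=\sum_{t\ge0}(RA_F^t)^\top RA_F^t .
\]
It dominates $\|RX\|_F$, and hence $\|CX\|_F$ and $\|FX\|_F$.

{\bf Proof of Theorem~\ref{thm:main}.} We use three lemmas, which are proved in Appendix~\ref{app:main}.

\begin{lemma}(Static Decoder)\label{lem:dec}
Let Assumptions~\ref{ass:stab} and~\ref{ass:sens} hold. Let $\theta>0$, $p\ge2d(\theta)+2$, $h\ge\Gamma^6d(\theta)$ and $\omega=h^2\sqrt\theta$. With probability at least $1-\delta$, there is $H\in\R^{n\times p}$ such that
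\begin{equation}\label{eq:dec}
\sum_{t\ge0}(t+1)\|Z_t\|_F\le h,\qquad|H|_P\le h,\qquad\sup_{|\lambda|\le1}|(I-HC)N(\lambda)|_P\le\omega .
\end{equation}
\end{lemma}

\begin{lemma}(Realization by Static Gains)\label{lem:real}
Assume~\eqref{eq:dec} and fix $s\in[0,1]$. The following bounds hold for all $|z|\le1$.
\begin{enumerate}
\item[(a)] The gain $K_F=FH$ satisfies $\|K_F\|_F\le h$ and $\|\Theta_{K_F}-I\|_F\le\omega$. If $\omega\le1/2$, then $\smin(Z)\ge1/(4h)$.
\item[(b)] For each $X\in\mathcal H_2$ of size $(p+m)\times m$, there is $\Delta\in\R^{m\times p}$ with $\|\Delta\|_F\le h\|X\|_2$ and $\|\Delta Y-[X^*Z]_+\|_F\le\omega\|X\|_2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:match}
If~\eqref{eq:dec} holds with an integer $h\ge\Gamma^6$ and $\omega\le h^{-21}$, then the plant is $h^3$-matched.
\end{lemma}

Take $\theta=\Gamma^{-400}$. Lemma~\ref{lem:dim}(a) with $L=\lceil402\varrho^{-1}\log\Gamma\rceil$ gives
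\begin{equation}\label{eq:dbound}
d(\theta)\le403\,m\varrho^{-1}\log\Gamma\le\Gamma^2 .
\end{equation}
This and Lemma~\ref{lem:dim}(b) prove the two sufficient conditions for~\eqref{eq:p}. By~\eqref{eq:dbound}, Lemma~\ref{lem:dec} applies with $h=\Gamma^8$, and then $\omega=\Gamma^{-184}\le h^{-21}$. By Lemma~\ref{lem:match}, the plant is $\Gamma^{24}$-matched with probability at least $1-\delta$. Since $\Lambda^{-10}\le\epsilon$, Theorem~\ref{thm:track} gives the conclusion. \hfill$\blacksquare$

\subsection{Approximate Gradient Dominance}\label{sec:land}
The obstacle identified in~\cite{source} is the failure of gradient dominance for SOF. With random sensors, a weak form of it holds up to an exponentially small error. The proof is in Appendix~\ref{app:land}.

\begin{theorem}\label{thm:landscape}
There is an absolute constant $c$ with the following property. Let Assumptions~\ref{ass:stab} and~\ref{ass:sens} hold and let $p\ge8m$. With probability at least $1-\delta$,
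\[
J_s(K)-J_s^\opt\le(\Gamma p\nu)^{c}\Big(\|\nabla J_s(K)\|_F+e^{-\varrho p/(4m)}\Big)
\]
for all $s\in[0,1]$, all $\nu\ge1$, and all $K\in\mathcal S_s$ with $\|K\|\le\nu$ and $J_s(K)\le\nu$.
\end{theorem}

In particular, a stationary gain whose cost exceeds $J_s^\opt+\epsilon$ satisfies
\[
\max\{\|K\|,J_s(K)\}\ge(\Gamma p)^{-1}\big(\epsilon\,e^{\varrho p/(4m)}\big)^{1/c},
\]
whichever component of $\mathcal S_s$ it lies in.

\subsection{Sample and Sensor Complexity}\label{sec:compl}
{\bf Rollouts.} In the setting of Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} uses
\[
\mathcal N_{\rm total}=2m^2p\,\Lambda^{42}=p\,\Gamma^{\mathcal O(1)}
\]
rollouts, each of length $\sqrt p\,\Gamma^{\mathcal O(1)}$. The exponents are very large because we bound every quantity by a power of one parameter. They establish polynomial complexity and are not practical settings.

{\bf Nonzero initial states.} An exact reset is not needed if large impulses are allowed. Apply $u_0=\alpha e_i-Ky_0$ and divide the reading by $\alpha^2$. An initial state $x_0$ then adds
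\[
\alpha^{-1}(I-T_K[K\ \ I])R(I-\lambda A_F)^{-1}x_0
\]
to the generating function of $(y,u)$. For the gains that the algorithm tests, $\|T_K\|_F\le3\Lambda^2$ by~\eqref{eq:Tbounds}, so this term has norm at most $7\Lambda^3|x_0|_P/\alpha$. The error in the reading is within the allowance once $\alpha\ge p\Lambda^{87}|x_0|_P$. Bounded initial states, as in~\cite{source}, therefore change only the size of the impulse.

{\bf Sensors.} The following lower bound concerns the existence of a gain, so it applies to every design method. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $m\ge1$, $\varrho\in(0,1]$, $\kappa\ge(48m/\varrho)^8$ and $n\ge m\varrho^{-1}\log\kappa$. There is a pair $(A,B)$ satisfying Assumption~\ref{ass:stab} with the following property. If $b\ge1$, $C=p^{-1/2}G$ and
\[
p\le\frac{m\varrho^{-1}\log\kappa}{4\cdot10^5\,b^3},
\]
then with probability at least $1-2\kappa^{-1/2}$, no stabilizing gain satisfies both $\|K\|_F\le\kappa^b$ and $J_1(K)\le\kappa^b$.
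\end{theorem}

To compare the two bounds, take $\sigma=\epsilon=1$ and $\delta=1/10$ in this range of $\kappa$. We may choose $\Gamma\le\kappa^2$. From $\lceil2000\,m\varrho^{-1}\log\kappa\rceil$ sensors, Theorem~\ref{thm:main} then produces a stabilizing gain of norm at most $\kappa^{48}$. Its cost is at most $\|Z\|_2^2+1\le\kappa^{97}$. For each fixed $b\ge97$, the worst-case number of Gaussian sensors is thus of order exactly $m\varrho^{-1}\log\kappa$, and PG attains it.

\section{Examples and Extensions}\label{sec:examples}
\subsection{Large Systems with Few Unstable Modes}
Let $A=\operatorname{blkdiag}(A_u,A_s)$ and $B=[B_u^\top\ \ B_s^\top]^\top$, where $A_u,B_u\in\R^{m\times m}$. Suppose that $\|A_s\|\le e^{-\varrho}$ and that $\|A_u\|$, $\|B\|$ and $\|B_u^{-1}\|$ are at most $a\ge1$. The feedback $F=[B_u^{-1}A_u\ \ 0]$ annihilates the first block row of $A$, so $\|A_F^t\|\le(a^3+1)e^{-\varrho(t-1)}$ for $t\ge1$. Assumption~\ref{ass:stab} holds with $\kappa=6a^3$. For fixed $\epsilon$ and $\delta$, it suffices to have $\mathcal O(m\varrho^{-1}\log(2am/\varrho))$ Gaussian sensors, however large $A_s$ is. The stable modes may be as strongly actuated and sensed as the unstable ones.

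\subsection{Sensors That Read Single Coordinates}
\begin{corollary}\label{cor:point}
Let Assumption~\ref{ass:stab} hold, put $\sigma=1$ in~\eqref{eq:Gamma}, and let $V$ be an orthonormal basis matrix of a subspace attaining $d=d(\Gamma^{-400})$. Let $q$ be a probability vector with $q_j\ge\|V^\top e_j\|^2/(\mu d)$ for all $j$ and some $\mu\ge1$. Draw the rows of $C$ independently, equal to $e_j^\top/\sqrt{pq_j}$ with probability $q_j$. If $p\ge8\mu d\log(4d/\delta)$, then the guarantee of Theorem~\ref{thm:main} holds with probability at least $1-\delta$.
\end{corollary}
The proof is in Appendix~\ref{app:main}. Uniform placement corresponds to $\mu=(n/d)\max_j\|V^\top e_j\|^2$. A distribution that depends on the plant achieves $\mu=1$. Hence every pair satisfying Assumption~\ref{ass:stab} is stabilized by a static gain that reads only $\mathcal O(m\varrho^{-1}\log^2(2m\kappa/\varrho))$ state coordinates.

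\section{Conclusion}
For any stabilizable linear system with enough random sensors, a discounted PG method with input excitation learns a stabilizing and nearly optimal SOF gain from polynomially many rollouts. The number of sensors is governed by the number of inputs and by the quality of the best state feedback, and not by the state dimension. In the range of Theorem~\ref{thm:lower}, this number is optimal in the worst case for gains of polynomial norm and cost. Three questions remain open. The first is whether a similar guarantee holds for the cost of~\cite{source}, with random initial states and no input impulse. The second is how many sensors are needed if the gain may be arbitrarily large. The third is how far the polynomial in the sample complexity can be reduced.

\appendix
\section{Proofs of Preliminary Results}\label{app:prelim}
\subsection{Proof of Lemma~\ref{lem:dim}}
\noindent\textbf{Part (a).} Take a nonzero subspace of dimension at most $mL$ containing the columns of $A_F^tB$ for $t<L$. For $t\ge L$ we have $\|A_F^tB\|\le\kappa^2e^{-\varrho L}$.

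\noindent\textbf{Part (b).} Let $k=\lceil\log_2(48\kappa^4/(\varrho^2\theta))\rceil$. We approximate $N$ on arcs of the unit circle. Assumption~\ref{ass:stab} gives $\|N\|\le7\kappa^2/\varrho$ for $|\lambda|\le e^{\varrho/2}$, a region containing the discs of radius $\varrho/2$ about $\pm1$. By Cauchy's estimates, the first $k$ Taylor terms at $\pm1$ approximate $N$ within $14\kappa^2\varrho^{-1}2^{-k}\le\theta$ for $|\lambda\mp1|\le\varrho/4$.

Every other point $\lambda_0$ of the circle has $\beta=|\operatorname{Im}\lambda_0|\ge\varrho/8$. Symmetry gives $\|(\bar\lambda_0I-A)^{-1}\|\le1/\beta$. On the circle, $(\bar\lambda I-A)N=BD$ and $\|BD\|\le3\kappa^4/\varrho$. Hence, on the arc $|\lambda-\lambda_0|\le\beta/2$,
\[
N(\lambda)=\sum_{j\ge0}(\bar\lambda_0-\bar\lambda)^j(\bar\lambda_0I-A)^{-j-1}B\,D(\lambda),
\]
and the terms with $j\ge k$ contribute at most $2^{1-k}\beta^{-1}\cdot3\kappa^4/\varrho\le\theta$. The length of this arc is comparable to its distance from $\{\pm1\}$, so $\mathcal O(\log(2/\varrho))$ arcs complete a cover of the circle.

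Let $\mathcal V$ contain the real and imaginary parts of the columns of the first $k$ Taylor coefficients at $\pm1$, and of $(\bar\lambda_0I-A)^{-j-1}B$ for $j<k$ and each center $\lambda_0$. This takes $\mathcal O(mk\log(2/\varrho))$ dimensions. Then $\|\Pi^\perp N\|\le\theta$ on the circle, and the Fourier coefficients $\Pi^\perp A_F^tB$ obey the same bound. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:rep}}
\noindent\textbf{Part (a).} We have $\Theta_K=I+(KC-F)N$ and $I-\lambda(A-BKC)=(I-\lambda A_F)(I+N(KC-F))$. Take determinants.

\noindent\textbf{Part (b).} Put $v_t=u_t+Fx_t$, so that $x_{t+1}=A_Fx_t+Bv_t$. If $x_0=0$, the generating functions satisfy $\hat x=N\hat v$ and $(\hat y,\hat u)=Z\hat v$. A rollout imposes $\hat u+K\hat y=e_i$, that is, $\hat v=S_Ke_i$. Parseval's identity gives the cost. Along a line of gains,
\begin{equation}\label{eq:Tder}
\frac{d^j}{d\epsilon^j}T_{K+\epsilon\Delta}\Big|_{\epsilon=0}=(-1)^jj!\,T_K(\Delta YS_K)^j ,
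\end{equation}
which gives the gradient.

\noindent\textbf{Part (c).} Since $A_F$ is stable, $s^t(x_t,u_t)$ is square summable exactly when $s^tv_t$ is. Also $v_0=u_0$. This proves the formula for $J_s^\opt$ when $s>0$, and both sides equal $m$ when $s=0$. For every $K\in\mathcal S_s$, the closure of $\{ZX:X(0)=I\}$ is $T_K+\mathcal Z$. Its element of least norm is $T_K-E_K$, and Pythagoras' theorem finishes the proof.

\noindent\textbf{Part (d).} Let $\mu=\|S_K\|_\infty$. Since $S_K(0)=I$, we have $\mu\ge1$. On an arc of half-length $1/(\mu\ell)$ we have $\smin(\Theta_K)\le2/\mu$. Hence $\|S_K\|_2^2\ge(\mu^2/4)/(\pi\mu\ell)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:reg}}
By the maximum principle, $\smin(\Theta_K(\lambda_0))\ge1/(2\Lambda)$ for $|\lambda_0|\le s$. Each $\lambda$ with $|\lambda|\le\tilde s$ is within $\Lambda^{-4}$ of such a $\lambda_0$, and~\eqref{eq:basic} gives $\|\Theta_{\tilde K}(\lambda)-\Theta_K(\lambda_0)\|\le3\Lambda^{-2}$. Hence $\tilde K\in\mathcal S_{\tilde s}$. For the gain $\tilde K$ and $|\lambda|\le\tilde s$, we obtain
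\begin{equation}\label{eq:Tbounds}
\|S\|\le3\Lambda,\qquad\|YS\|\le\|T\|_F\le3\Lambda^2,\qquad\|T'\|_F=\|Z'S-T\Theta'S\|_F\le19\Lambda^5 .
\end{equation}
By~\eqref{eq:Tder}, the first two derivatives of $J$ in a unit direction are at most $2(3\Lambda^2)^3=54\Lambda^6$ and $6(3\Lambda^2)^4\le\Lambda^9$ in absolute value. Also $|\partial_sJ|\le2\|T\|_2\|T'\|_2\le114\Lambda^7\le\Lambda^8$. Finally, the Taylor coefficients $T_t$ of $T$ satisfy $\sum_tt^2\tilde s^{2t}\|T_t\|_F^2\le\|T'\|_2^2\le\Lambda^{11}$, which gives the truncation bound. \hfill$\blacksquare$

\section{Proofs Omitted in Theorem~\ref{thm:main}}\label{app:main}
\subsection{Proof of Lemma~\ref{lem:dec}}
Let $d=d(\theta)$, and let $V\in\R^{n\times d}$ be an orthonormal basis matrix of a subspace attaining it. This matrix is deterministic. Since $\Ex[R^\top R]=C_0^\top C_0+\sigma^2I+F^\top F\preceq3\kappa^2I$, we have $\Ex P\preceq6\kappa^4\varrho^{-1}I\preceq\Gamma^4I$. Hence $\Ex|X|_P\le\Gamma^2\|X\|_F$ for deterministic $X$. We also have
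\[
\|A_F^tB\|\le\kappa^2e^{-\varrho t},\qquad\|\Pi^\perp A_F^tB\|\le\min\{\theta,\kappa^2e^{-\varrho t}\}\le\kappa\sqrt\theta\,e^{-\varrho t/2}.
\]
Using $\sum_t(t+2)e^{-\varrho t}\le8/\varrho^2$ and $\sum_te^{-\varrho t/2}\le4/\varrho$, we get
\[
\Ex|V|_P\le\Gamma^2\sqrt d,\qquad\Ex\sum_t(t+2)|A_F^tB|_P\le\Gamma^4,\qquad\Ex\sum_t|\Pi^\perp A_F^tB|_P\le\Gamma^3\sqrt\theta .
\]

The matrix $CV$ has independent normal entries of variance $\sigma^2/p$, and it has full column rank almost surely. Let $\beta_j$ be the distance from its $j$th column to the span of the others. Then $\|(CV)^\dagger\|_F^2=\sum_j\beta_j^{-2}$. Given the other columns, $p\beta_j^2/\sigma^2$ is noncentral chi-square with $p-d+1$ degrees of freedom. It stochastically dominates the central law, whose inverse has mean $1/(p-d-1)\le2/p$. Therefore $\Ex\|(CV)^\dagger\|\le\sqrt{2d}/\sigma\le\Gamma\sqrt d$.

Apply Markov's inequality to these four variables, with the factor $4/\delta\le\Gamma$. With probability at least $1-\delta$,
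\begin{equation}\label{eq:four}
|V|_P\le\Gamma^3\sqrt d,\quad\sum_t(t+2)|A_F^tB|_P\le\Gamma^5,\quad\sum_t|\Pi^\perp A_F^tB|_P\le\Gamma^4\sqrt\theta,\quad\|(CV)^\dagger\|\le\Gamma^2\sqrt d .
\end{equation}
On this event $\sum_t(t+1)\|Z_t\|_F\le\sqrt m+\Gamma^5\le h$. Put $H=V(CV)^\dagger$. Then $1+|H|_P\le1+\Gamma^5d\le h$. Since $(I-HC)V=0$, every $X$ satisfies
\[
|(I-HC)X|_P\le|\Pi^\perp X|_P+|H|_P\|C\Pi^\perp X\|\le h\,|\Pi^\perp X|_P .
\]
Summing over $X=A_F^tB$ bounds the last quantity in~\eqref{eq:dec} by $h\Gamma^4\sqrt\theta\le\omega$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:real}}
Suppose that $M\in\R^{m\times n}$ satisfies $M^\top M\preceq b^2P$. Then~\eqref{eq:dec} gives
\begin{equation}\label{eq:transfer}
\|MH\|_F\le bh,\qquad\|MHY-MN\|_F\le b\,\omega\quad\text{for }|z|\le1 .
\end{equation}
For (a), take $M=F$ and $b=1$, and note that $\Theta_{K_F}-I=FHY-FN$. If $\omega\le1/2$, then $1/2\le\smin([K_F\ \ I]Z)\le2h\,\smin(Z)$.

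For (b), write $X=\sum_jX_jz^j$ and put $M=\sum_{j\ge0}s^jX_j^\top RA_F^j$. For $k\ge1$, the coefficient of $z^k$ in $X^*Z$ is
\[
\sum_{j\ge0}s^{j+k}X_j^\top Z_{j+k}=s^kMA_F^{k-1}B .
\]
Thus $[X^*Z]_+=MN$. The Cauchy--Schwarz inequality gives $\|Mx\|\le\|X\|_2|x|_P$ for all $x$. Take $\Delta=MH$ and apply~\eqref{eq:transfer}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:match}}
Condition (i) of Definition~\ref{def:matched} follows from~\eqref{eq:dec}. Fix $s\in[0,1]$. We use spectral factorization in the following form; see, e.g.,~\cite[Chapter 21]{zdg}. If a real rational matrix $Z$ has no poles in the closed unit disc and has full column rank on the circle, then $Z^*Z=W^*W$ on the circle for a square real rational $W$ such that neither $W$ nor $W^{-1}$ has a pole in the closed disc. Lemma~\ref{lem:real}(a) supplies the rank condition.

Write $W_0=W(0)$ and $U=ZW^{-1}$. On the circle, $U$ has orthonormal columns and $W$ has the singular values of $Z$. By the maximum principle,
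\[
\|W_0\|\le h,\qquad\|W_0^{-1}\|=\|U(0)\|\le1,\qquad\|W^{-1}(z)\|\le4h\quad\text{for }|z|\le1 .
\]
Every $X\in\mathcal H_2$ with $X(0)=I$ satisfies
\begin{equation}\label{eq:pyth}
\|ZX\|_2^2=\|WX\|_2^2=\|W_0\|_F^2+\|WX-W_0\|_2^2 ,
\end{equation}
so $J_s^\opt\ge\|W_0\|_F^2$.

Since $U^*Z=W$ on the circle, $[U^*Z]_+=W-W_0$. Let $\Delta$ be given by Lemma~\ref{lem:real}(b) for $X=U$, where $\|U\|_2=\sqrt m$. Put $K^\circ=K_F+W_0^{-1}\Delta$. Then $\|K^\circ\|_F\le(1+\sqrt m)h\le h^2$, and on the closed disc
\[
\Theta_{K^\circ}=\Theta_{K_F}+W_0^{-1}\Delta Y=W_0^{-1}W+\Omega,\qquad\|\Omega\|_F\le(1+\sqrt m)\omega\le h\omega .
\]
We have $\|W^{-1}W_0\|\le4h^2$ and $4h^3\omega\le1/2$. Hence $\Theta_{K^\circ}$ is invertible on the closed disc, with $\|S_{K^\circ}\|\le8h^2\le h^3$, and $K^\circ\in\mathcal S_s$ by Lemma~\ref{lem:rep}(a). Finally, $WS_{K^\circ}-W_0=-W_0\Omega S_{K^\circ}$, so~\eqref{eq:pyth} gives
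\[
J_s(K^\circ)-J_s^\opt\le(8h^4\omega)^2\le64h^{-34}\le(h^3)^{-11}.
\]
This is condition (ii). \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:point}}
Assumption~\ref{ass:sens} and condition~\eqref{eq:p} entered the proof of Theorem~\ref{thm:main} only through~\eqref{eq:four} and the rank of $CV$. Here $\Ex[C^\top C]\preceq I$, so each of the first three bounds in~\eqref{eq:four} again fails with probability at most $\delta/4$.

The matrix $(CV)^\top CV$ has mean $I_d$ and is a sum of independent positive semidefinite matrices of norm at most $\mu d/p$. The matrix Chernoff bound~\cite{tropp} states that such a sum, with mean $I_d$ and summands of norm at most $\beta$, has an eigenvalue at most $1/2$ with probability at most $de^{-1/(8\beta)}$. Thus $\smin(CV)\ge1/\sqrt2$ except with probability $\delta/4$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:landscape}}\label{app:land}
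Let $L=\lfloor(p-2)/(2m)\rfloor\ge p/(4m)$. By Lemma~\ref{lem:dim}(a), Lemma~\ref{lem:dec} applies with $\theta=\kappa^2e^{-\varrho L}$ and $h=\Gamma^6p$. We work on the event~\eqref{eq:dec}, where
\[
\omega^2\le h^4\kappa^2e^{-\varrho p/(4m)} .
\]
Fix $s$, $\nu$ and $K$ as in the theorem, drop the subscript $K$, and put $g=J_s(K)-J_s^\opt$. If $\omega>1/2$, then $g\le4\nu\omega^2$ and we are done. So assume $\omega\le1/2$. Write
\[
\Psi=T^*T=\Psi_0+\Psi_++\Psi_+^*,\qquad\Psi_+=[\Psi]_+ .
\]

\noindent\textbf{Step 1: The gap is controlled by $\Psi_+$.} Since $T[K\ \ I]Z=Z$ and $E\in\mathcal Z$, we have $E=T[K\ \ I]E$. Moreover $E$ has only positive powers. Therefore
\[
g=\langle T,E\rangle=\langle\Psi,[K\ \ I]E\rangle=\langle\Psi_+,[K\ \ I]E\rangle\le2\nu\|\Psi_+\|_2\sqrt g ,
\]
which gives $g\le4\nu^2\|\Psi_+\|_2^2$.

\noindent\textbf{Step 2: A static direction nearly realizes $\Psi_+$.} From $\Psi\Theta=T^*Z$ we get
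\[
\Psi_+\Theta=X^*Z,\qquad X=T-[K\ \ I]^\top(\Psi_0+\Psi_+)\in\mathcal H_2 .
\]
The left side has only positive powers, so it equals $[X^*Z]_+$. Lemma~\ref{lem:real}(b) provides $\Delta$ with $\|\Delta\|_F\le h\|X\|_2$ and $\|\Delta YS-\Psi_+\|_2\le\omega\|X\|_2\|S\|_\infty$. The function $\Delta YS$ also has only positive powers. By Lemma~\ref{lem:rep}(b),
\[
-\langle\nabla J_s(K),\Delta\rangle=2\langle\Psi_+,\Delta YS\rangle\ge\|\Psi_+\|_2^2-\|\Delta YS-\Psi_+\|_2^2 .
\]
Together with Step 1, this gives
\begin{equation}\label{eq:gd}
g\le4\nu^2\big(h\|X\|_2\|\nabla J_s(K)\|_F+\omega^2\|X\|_2^2\|S\|_\infty^2\big).
\end{equation}

\noindent\textbf{Step 3: The coefficients are polynomial.} Lemma~\ref{lem:real}(a) gives $\|S\|_2\le4h\|T\|_2\le4h\sqrt\nu$, and~\eqref{eq:dec} gives $\|\Theta'\|_\infty\le2\nu h$. By Lemma~\ref{lem:rep}(d), $\|S\|_\infty\le128\pi h^3\nu^2$. Also $\|\Psi\|_2\le h\|S\|_\infty\sqrt\nu$ and $\|X\|_2\le\sqrt\nu+2\nu\|\Psi\|_2$. Substituting these bounds in~\eqref{eq:gd} proves the theorem. \hfill$\blacksquare$

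\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\noindent\textbf{Step 1: The system.} Let $L$ be the largest even integer not exceeding $\varrho^{-1}\log\kappa$, so that $L\ge\frac12\varrho^{-1}\log\kappa$. Take $L$ blocks $x^1,\dots,x^L\in\R^m$ with
\[
x^1_{t+1}=\kappa x^L_t+u_t,\qquad x^{j+1}_{t+1}=x^j_t\quad(1\le j<L),
\]
and let $Fx=\kappa x^L$. Then $\|A_F^t\|\le1$ for $t<L$ and $A_F^L=0$, so Assumption~\ref{ass:stab} holds. If $C_j$ is the $j$th block of $C$, then
\[
Y(\lambda)=\sum_{j=1}^LC_j\lambda^j,\qquad D(\lambda)=(1-\kappa\lambda^L)I .
\]
Adding states with zero dynamics and no input leaves $Y$ and $D$ unchanged. By Lemma~\ref{lem:rep} we may therefore assume $n=mL$. Since $\log\kappa\le8\kappa^{1/8}$, the hypotheses give
\begin{equation}\label{eq:range}
\kappa\ge(6n)^4,\qquad p\le\frac{n}{2\cdot10^5\,b^3}.
\end{equation}
Let $\mathcal E$ be the event $\|C\|_F\le3\sqrt n$. By the chi-square tail bound, it fails with probability at most $e^{-n}\le\kappa^{-1/2}$. On $\mathcal E$ we have $\|Y\|\le3\sqrt{nL}\le3n$ and $\|Y'\|\le3n^2$ in the closed unit disc.

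\noindent\textbf{Step 2: Reduction to finitely many gains.} Fix a $\kappa^{-4b}$-net of the ball $\|K\|_F\le\kappa^b$ with at most $\kappa^{6bmp}$ points. Suppose that $\mathcal E$ holds and that a stabilizing $K$ in this ball has $J_1(K)\le\kappa^b$. On the circle $|1-\kappa\lambda^L|\ge1$, so $\|S_K\|_2^2\le\kappa^b$. Also $\|\Theta_K'\|\le4n^2\kappa^b$. Lemma~\ref{lem:rep}(d) and the maximum principle give $\|S_K\|\le\kappa^{3b}/2$ on the closed disc. Replacing $K$ by its nearest net point changes $\Theta_K$ by at most $3n\kappa^{-4b}\le\kappa^{-3b}$. That net point therefore satisfies
\begin{equation}\label{eq:good}
\smin(\Theta_K(\lambda))\ge\kappa^{-3b}\quad\text{for all }|\lambda|\le1 .
\end{equation}
We now fix a deterministic $K$ and bound the probability that both $\mathcal E$ and~\eqref{eq:good} hold.

\noindent\textbf{Step 3: Stability forces many small distances.} Let $\lambda_1,\dots,\lambda_{L/2}$ be the roots of $\lambda^L=-1$ in the upper half-plane, and put
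\[
X_l=\frac{\Theta_K(\lambda_l)}{1+\kappa}=I+\frac{KY(\lambda_l)}{1+\kappa}.
\]
Under~\eqref{eq:good}, the matrix $A_K=A-BKC$ is stable. Since $A_F$ is nilpotent, $\det\Theta_K(\lambda)=\det(I-\lambda A_K)$. The product of these determinants over all $L$ roots is $\det(I+A_K^L)$, which has modulus at most $2^n$. The roots come in conjugate pairs, so
\begin{equation}\label{eq:detsmall}
\prod_l|\det X_l|\le(2/\kappa)^{n/2}\le\kappa^{-3n/8},\qquad\smin(X_l)\ge\kappa^{-5b}.
\end{equation}

We have $\sum_{j=1}^L(\lambda_l\bar\lambda_{l'})^j=0$ for $l\ne l'$, and $\sum_{j=1}^L(\lambda_l\lambda_{l'})^j=0$ for all $l,l'$. Thus the matrices $Y(\lambda_l)$ are independent, with independent circular complex normal entries of variance $L/p$. Conjugate all $X_l$ by an orthogonal matrix that diagonalizes $KK^\top$ with increasing eigenvalues $\varsigma_i^2$. This preserves~\eqref{eq:detsmall}. Row $i$ of $X_l$ becomes
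\[
e_i^\top+a_ig_{li}^\top,\qquad a_i=\frac{\varsigma_i\sqrt{L/p}}{1+\kappa},
\]
with independent standard complex normal vectors $g_{li}\in\mathbb C^m$.

Let $\beta_{li}$ be the distance from row $i$ of $X_l$ to the span of the preceding rows. Then $|\det X_l|=\prod_i\beta_{li}$ and $\beta_{li}\ge\smin(X_l)$. Call a pair $(l,i)$ \emph{small} if $\beta_{li}\le\kappa^{-1/2}$. If $k$ of the $n/2$ pairs are small, then~\eqref{eq:detsmall} gives $\kappa^{-5bk-n/4}\le\kappa^{-3n/8}$, so $k\ge n/(40b)$. At most $n/(80b)$ pairs have $m-i+1\le m/(40b)$.

On $\mathcal E$, the first $i$ rows of $X_l$ differ from $[I_i\ \ 0]$ by at most $\varsigma_i\|Y(\lambda_l)\|/(1+\kappa)\le3a_i\sqrt{pn}\le3na_i$ in norm. Hence $\beta_{li}\ge1-3na_i$, and every small pair has $a_i\ge1/(6n)$. We conclude that $\mathcal E$ and~\eqref{eq:good} force at least $k_0=\lceil n/(80b)\rceil$ small pairs that satisfy
\begin{equation}\label{eq:admissible}
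m-i+1>\frac m{40b},\qquad a_i\ge\frac1{6n}.
\end{equation}

\noindent\textbf{Step 4: The probability estimate.} Condition~\eqref{eq:admissible} is deterministic. Reveal the rows in lexicographic order of $(l,i)$, without conditioning on $\mathcal E$. Given the earlier rows, $\beta_{li}$ is the norm of a complex normal vector with at least $m-i+1$ independent coordinates, each of density at most $1/(\pi a_i^2)$. By~\eqref{eq:range}, a pair satisfying~\eqref{eq:admissible} is therefore small with conditional probability at most
\[
(36n^2/\kappa)^{m-i+1}\le\kappa^{-(m-i+1)/2}\le n^{-1}\kappa^{-m/(160b)} .
\]
There are at most $n^{k_0}$ sets of $k_0$ pairs. So for a fixed $K$, the probability that $\mathcal E$ and~\eqref{eq:good} both hold is at most
\[
\kappa^{-mk_0/(160b)}\le\kappa^{-mn/(12800\,b^2)}\le\kappa^{-15bmp}.
\]
A union bound over the net gives $\kappa^{-9bmp}\le\kappa^{-1/2}$. Adding the probability that $\mathcal E$ fails completes the proof. \hfill$\blacksquare$

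\end{document}
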